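# What a Language-Induced Prior Is Worth Without Negative Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A Language-Induced Prior (LIP) tells a learner which of $K$ source domains are likely to match a data-poor target, and it can be wrong. We ask how much it can help if it is never allowed to hurt, and we answer this for Gaussian mean estimation in dimension $d\ge3$. With large source samples, the best error reduction that can be guaranteed when the source ranked $r$ is relevant has order
$$r^{-2/d}\Big(d+\frac{\log r}{d}\Big),$$
in units of the per-coordinate variance of the target mean. The constants are universal, and one estimator attains this order at every rank while using only the ordering of the LIP. In high dimension the leading constant is $1$. At any sample size, a related estimator recovers a fraction $(1-2/d)p^{2/d}$ of the gain of a single-source oracle, where $p$ is the share of the prior on relevant sources. No calibration or separation assumption is needed.

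## 1 Introduction

In a cold start, the target sample is too small to reveal reliably which sources resemble the target. Chen, Zhou and Al Kontar (2026) supply the missing information through language. A language model reads a description of the target and produces prior probabilities of source relevance, which then guide a tempered EM algorithm. For Gaussian means, they prove that the result nearly matches an oracle when the LIP is calibrated and a null density separates the relevant sources from the others.

For a wrong LIP, their guarantees require the sample sizes to grow. This leaves the cold start unprotected, and their experiments show that language models do produce wrong priors. Suppose we insist that the estimator is never worse than the target sample mean, whatever the LIP and the sources are. *How much of the benefit of a good LIP survives, and how much remains when the relevant source is only its second, tenth or thousandth choice?*

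We obtain the following answers.

- **Safe use of any LIP.** The prior predictive density of the target mean defines an estimator that never suffers negative transfer and has an explicit oracle inequality (Theorem 4.1).
- **The rank law.** We determine all attainable source-by-source guarantees up to universal constants, for every dimension $d\ge3$ and every number of sources (Theorem 4.2).
- **The sharp constant.** In high dimension, the optimal gain at rank $r$ is $(1+o(1))\,d\,r^{-2/d}$, even among estimators that allow negative transfer (Theorem 4.3).
- **A polynomial improvement.** With $K$ equally weighted sources, classical minimax multiple shrinkage can gain as little as $K^{-1+\epsilon}$. Our estimator gains at least $(d-2)K^{-2/d}$ (Proposition 4.4).

### 1.1 Related Work

**Minimax Multiple Shrinkage.** The closest precursor is George (1986), who mixes superharmonic functions to shrink toward several points while dominating the sample mean. Bhagwat, Strawderman and George (2026) construct proper Bayes estimators of this kind and study the risk reduction at each point by simulation. Bickel (1983) treats minimax estimation subject to doing well at one point. We know of no earlier determination of the reduction that can be guaranteed at many arbitrary points.

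**Aggregation and Multi-Source Transfer.** Exponential weights (Leung and Barron, 2006) and progressive mixtures (Yang and Barron, 1999) pay a price logarithmic in the prior weight. Such bounds do not imply domination, and they are vacuous once the price exceeds $d$. Chakraborty and Maity (2026) study the cost of adapting to unknown source biases. Jing et al. (2026) attain the oracle risk asymptotically by sequential shrinkage, under a separation condition.

**Origins of the Tools.** Stein (1981) expresses risk through the ratio $\Delta u/u$, and Brown (1971) connects it to potential theory. Obtaining a positive solution from a quadratic form bound is the Allegretto–Piepenbrink principle (Simon, 1982). The exponent $2/d$ is suggested by the inequality of Stam (1959), which bounds the gain of a Bayes rule on average over its prior. We also borrow the treatment of potentials in divergence form (Maz'ya and Verbitsky, 2002), lattice smoothing (Micciancio and Regev, 2007) and soft covering (Hayashi, 2006).

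## 2 Setting

**Problem Formulation.** We use the Gaussian model of Chen et al. (2026), with $N_0$ target samples, $N$ samples per source and known variance $\sigma^2$. Rescale so that $\sigma^2/N_0=1$, and put $v=N_0/N$. The sample means are independent, with
$$X\sim\mathcal N(\theta_0,I_d),\qquad Y_k\sim\mathcal N(\theta_k,vI_d),\quad k=1,\dots,K.$$
We allow $v=0$. The relevant set is $R=\{k:\theta_k=\theta_0\}$, and the other sources are arbitrary. The LIP $(\pi_1,\dots,\pi_K)\in(0,1)^K$ is fixed. We number the sources so that $\pi_1\ge\dots\ge\pi_K$.

The *gain* of an estimator $\delta(X,Y)$ and its *guarantee for source $k$* are
$$G(\delta)=d-\mathbb E\|\delta-\theta_0\|^2,\qquad \gamma_k(\delta)=\inf\{G(\delta):\ \theta_k=\theta_0\},$$
where the infimum is over all parameter values. Let $\gamma_{(r)}(\delta)$ be the $r$-th largest guarantee. An oracle that pools the target with a set $S\subseteq R$ gains
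$$O_S=d/s_S,\qquad s_S=1+v/|S|.$$

**Ruling Out Negative Transfer.** An estimator has *no negative transfer* if $G(\delta)\ge0$ for all parameters. It is *safe* if $\mathbb E[\|\delta-\theta_0\|^2\mid Y=y]\le d$ for every $\theta_0$ and $y$. Our constructions have the second, stronger property. Our impossibility results assume at most the first.

For $d\le2$ the sample mean is admissible, so an estimator with no negative transfer has zero gain. We therefore assume $d\ge3$.

Throughout, $\phi_s$ is the $\mathcal N(0,sI_d)$ density, $\phi=\phi_1$, and $\omega_d$ is the volume of the unit ball.

## 3 Methodology

### 3.1 Estimators with a Prescribed Gain

We first choose where the gain should occur, and then solve for the estimator. For a function $V\ge0$, define
$$\alpha(V)=\sup_{0\ne\psi\in C_c^\infty(\mathbb R^d)}\frac{\int V\psi^2}{4\int\|\nabla\psi\|^2}.$$
This quantity is subadditive in $V$. Let $\mathsf N=(-\Delta)^{-1}$ be convolution with the Newton kernel, and set
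$$u_0=1,\qquad u_{n+1}=\tfrac14\mathsf N(Vu_n),\qquad u=\sum_{n\ge0}u_n,\qquad \delta_V(x)=x+2\nabla\log u(x).$$

**Proposition 3.1.** *If $0\le V\in L^1\cap L^\infty$ and $\alpha(V)<1$, then $\delta_V$ is well defined and*
$$d-\mathbb E\|\delta_V(X)-\theta_0\|^2=\mathbb E\,V(X)\qquad\text{for every }\theta_0.$$

We may let $V$ depend on $Y$. The estimator $\delta_V$ is then safe, because $V\ge0$.

### 3.2 A Budget That Ignores Geometry

Put $[V]=\sup_{t>0}t\,\mathrm{vol}\{V>t\}^{2/d}$ and $\kappa_d=(1-2/d)^2(4d)^{-1/d}$. The sequence $\kappa_d$ increases to $1$.

**Proposition 3.2.** *For $V\not\equiv0$ with finite right-hand sides,*
$$\alpha(V)<\frac{\|V\|_{d/2}}{2\pi e\,(d-2)},\qquad \alpha(V)<\frac{[V]}{2\pi e\,d\,\kappa_d}.$$

Both bounds depend only on the volumes of the level sets of $V$. The gain can therefore be placed around the sources wherever they lie, which is why no separation is needed.

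### 3.3 Using the LIP

Let $w$ be a probability distribution on nonempty sets of sources, and let $\bar Y_S$ be the average of $Y_k$ over $k\in S$. Our two choices are
$$V_w(x)=2\pi e\,(d-2)\Big(\sum_S w_S\,\phi_{s_S}(x-\bar Y_S)\Big)^{2/d},$$
$$V_{\rm rank}(x)=2\pi e\,d\,\kappa_d\,\max_{r\le K}\Big(\frac{\phi_{1+v}(x-Y_r)}{r}\Big)^{2/d}.$$
The first is a power of the prior predictive density of $X$. The second uses only the order of the LIP.

## 4 Theoretical Results

We first give a guarantee for all sample sizes, and then determine the best possible guarantees when the sources are large. All proofs are in Appendix A.

### 4.1 Finite sample gain under any LIP

**Theorem 4.1 (Safe oracle inequality).** *The estimator $\delta_{V_w}$ is safe, and for all parameters*
$$G(\delta_{V_w})\ \ge\ \Big(1-\frac2d\Big)\Big(\sum_{\emptyset\ne S\subseteq R}w_S\,O_S^{d/2}\Big)^{2/d}.$$

Two choices of $w$ are natural.

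- Take $w_{\{k\}}\propto\pi_k$, and let $p=\sum_{k\in R}\pi_k/\sum_k\pi_k$. Then $G\ge(d-2)p^{2/d}/(1+v)$. In particular, the risk exceeds the single-source oracle risk by at most $2+2\log(1/p)$.
- Take $w$ to be the law of independent Bernoulli$(\pi_k)$ relevance indicators, conditioned on being nonempty. Then $G\ge(1-2/d)\,w_R^{2/d}\,O_R$, a fraction of the gain of the full oracle.

The James–Stein estimator that is told a relevant source and shrinks toward it gains exactly $(d-2)/(1+v)$. So not knowing the source costs at most the factor $p^{2/d}$.

The theorem also covers relevant sources drawn from $\mathcal N(\theta_0,\tau^2I)$, with $v=N_0/N+N_0\tau^2/\sigma^2$ and $\tau$ in the original units.

### 4.2 The optimal gain at each rank

Write $\Psi(r)=r^{-2/d}\big(d+d^{-1}\log r\big)$.

**Theorem 4.2 (Rank law).** *There are universal constants $c,C>0$ such that the following hold for all $d\ge3$ and $K\ge1$.*

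*(a) For every $v\ge0$, the estimator $\delta_{V_{\rm rank}}$ is safe and has $\gamma_r\ge\kappa_d\,r^{-2/d}\,d/(1+v)$ for all $r\le K$.*

*(b) If $v\le\min\{1,d^2/\log K\}$, there is a safe estimator, using only the order of the LIP, with $\gamma_r\ge c\,\Psi(r)$ for all $r\le K$.*

*(c) For every $v\ge0$, every estimator with no negative transfer has $\gamma_{(r)}\le C\,\Psi(r)$ for all $r\le K$.*

Under the condition in (b), guarantees $g_1\ge\dots\ge g_K$ are thus attainable if $g_r\le c\Psi(r)$ for all $r$, and only if $g_r\le C\Psi(r)$ for all $r$. The ranks do not compete, since each receives its optimal order simultaneously. For these guarantees, calibrating the values $\pi_k$ adds at most a constant factor to what their order already provides.

The logarithmic term in (b) comes from deconvolution. When the gain is very small, the Gaussian smoothing in Proposition 3.1 can be undone at a second-order cost, and the gain can be concentrated in balls smaller than the noise. Part (c) places the sources on a lattice just fine enough to defeat this.

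**Theorem 4.3 (Sharp constant).** *For every estimator, every $v\ge0$, every $2\le r\le K$ and every $\epsilon\in(0,1)$,*
$$\gamma_{(r)}\ \le\ \frac{d}{\epsilon+(1-\epsilon)\,r^{2(1-\epsilon)/d}}+\frac{8}{\epsilon^2}\,r^{-\epsilon^2/8}.$$
*Consequently, if $d\to\infty$, $v\to0$ and $\log K=O(d)$, the optimal value of $\gamma_{(r)}$ is $(1+o(1))\,d\,r^{-2/d}$ uniformly in $r\le K$. It is attained by $\delta_{V_{\rm rank}}$.*

In this regime, safety does not reduce the gain to first order.

### 4.3 Comparison with multiple shrinkage

Let $m_0(x)=e^{-\|x\|^2/2}$ for $\|x\|^2\le d-2$, and $m_0(x)=(e\|x\|^2/(d-2))^{-(d-2)/2}$ otherwise. George's combination of positive-part James–Stein estimators, with equal weights, is $x+\nabla\log m(x)$ for $m=K^{-1}\sum_km_0(\cdot-Y_k)$.

**Proposition 4.4.** *Fix $d\ge3$ and $\epsilon>0$, and let $v=0$. For infinitely many $K$, this estimator has $\gamma_1\le C_{d,\epsilon}K^{-1+\epsilon}$.*

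With the same weights, Theorem 4.1 gives $\gamma_k\ge(d-2)K^{-2/d}$ for every $k$.

## 5 Discussion

A description that moves a relevant source from rank $K$ to rank $r$ multiplies the best safe guarantee by $(K/r)^{2/d}$, up to a logarithmic factor. This factor is large when $\log(K/r)$ is large compared with $d$. In high dimension, even an uninformative prior secures most of the gain. For example, with $d=K=100$ and a uniform prior, Theorem 4.1 gives 89% of the single-source oracle gain.

The results have three limits. First, the model is Gaussian with known variance, and the rank law is matched only for large sources. Second, when the assumptions of Chen et al. (2026) hold, their risk bound can be smaller than ours, which allows for arbitrarily placed sources. Third, evaluating $\delta_V$ requires solving a linear integral equation on $\mathbb R^d$. We give no efficient algorithm for large $d$ and report no experiments.

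## A Proofs

We use Stein's identity in the following form. If $h$ and its distributional divergence are bounded, then
$$d-\mathbb E\|X+h(X)-\theta_0\|^2=\mathbb E\big[-2\operatorname{div}h-\|h\|^2\big](X).\tag{1}$$
By convexity of the loss, the gain of an average of estimators is at least the average of their gains.

### A.1 Proof of Proposition 3.1

The definition of $\alpha(V)$ says that $T=\frac14\sqrt V\,\mathsf N\sqrt V$ has norm $\alpha(V)<1$ on $L^2$. Since $\sqrt V\in L^2$ and $\sqrt V\,u_n=T^n\sqrt V$, we get $\sqrt V\,u\in L^2$. Hence $Vu\in L^1\cap L^2$. Monotone convergence gives $u=1+\frac14\mathsf N(Vu)$.

The Newton kernel is the sum of a bounded function and a function in $L^{d/(d-1)}$. Suppose $Vu\in L^1\cap L^q$ with $q<d$. Young's inequality gives $u\in L^\infty+L^{q'}$ with $1/q'=1/q-1/d$, and so $Vu\in L^1\cap L^{q'}$. After finitely many steps $Vu\in L^1\cap L^d$, and then $u$ is bounded.

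The gradient of the kernel is integrable near $0$ and bounded elsewhere, so $u$ is $C^1$ with bounded gradient. As $u\ge1$, the field $h=2\nabla u/u$ is bounded. In the sense of distributions,
$$-2\operatorname{div}h-\|h\|^2=-4\Delta u/u=V.$$
Now apply (1). If $V$ depends measurably on $Y$, so does each $u_n$, and hence so does $\delta_V$. ∎

### A.2 Proof of Proposition 3.2

The sharp Sobolev inequality (Talenti, 1976) states that
$$S_d\|\psi\|_{2d/(d-2)}^2\le\int\|\nabla\psi\|^2,\qquad S_d=\pi d(d-2)\Big(\frac{\Gamma(d/2)}{\Gamma(d)}\Big)^{2/d}.$$
By Hölder's inequality, $\alpha(V)\le\|V\|_{d/2}/(4S_d)$.

Stirling's formula reads $\Gamma(x)=\sqrt{2\pi/x}\,(x/e)^xe^{\varrho(x)}$, where $\varrho$ is decreasing and $0<\varrho(x)<1/(12x)$. It gives
$$4S_d>2\pi e\,(d-2),\qquad \frac{2\pi e}{d}(4d)^{-1/d}<\omega_d^{2/d}<\frac{2\pi e}{d}.\tag{2}$$
This proves the first bound.

For the second, let $V^*$ and $\psi^*$ denote symmetric decreasing rearrangements (Lieb and Loss, 2001). By definition, $V^*(x)\le[V]\,\omega_d^{-2/d}\|x\|^{-2}$. The Hardy–Littlewood, Hardy and Pólya–Szegő inequalities give, in turn,
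$$\int V\psi^2\le\frac{[V]}{\omega_d^{2/d}}\int\frac{(\psi^*)^2}{\|x\|^2}\le\frac{4[V]}{(d-2)^2\omega_d^{2/d}}\int\|\nabla\psi^*\|^2\le\frac{4[V]}{(d-2)^2\omega_d^{2/d}}\int\|\nabla\psi\|^2 .$$
Finally, $(d-2)^2\omega_d^{2/d}>2\pi e\,d\,\kappa_d$ by (2). ∎

### A.3 Proofs of Theorem 4.1 and Theorem 4.2(a)

If $U\sim\mathcal N(0,sI_d)$, Jensen's inequality gives
$$\mathbb E\,\phi_s(U)^{2/d}\ge\exp\Big(\frac2d\,\mathbb E\log\phi_s(U)\Big)=\frac1{2\pi e\,s}.\tag{3}$$

**Theorem 4.1.** For every $Y$, we have $V_w\in L^1\cap L^\infty$ and $\|V_w\|_{d/2}=2\pi e(d-2)$. By Propositions 3.1 and 3.2, the estimator is safe and $G=\mathbb E\,V_w(X)$.

For $S\subseteq R$, we have $X-\bar Y_S\sim\mathcal N(0,s_SI_d)$. Drop all other sets from the sum. The reverse Minkowski inequality with exponent $2/d<1$, followed by (3), gives
$$G^{d/2}\ge\big(2\pi e(d-2)\big)^{d/2}\sum_{\emptyset\ne S\subseteq R}w_S\big(\mathbb E\,\phi_{s_S}(X-\bar Y_S)^{2/d}\big)^{d/2}\ge\sum_{\emptyset\ne S\subseteq R}w_S\Big(\frac{d-2}{s_S}\Big)^{d/2}.$$
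This is the claim. ∎

**Theorem 4.2(a).** For $t>0$,
$$\mathrm{vol}\Big\{\max_r\frac{\phi_{1+v}(\cdot-Y_r)}r>t\Big\}\le\sum_{r\ge1}\mathrm{vol}\{\phi_{1+v}>rt\}\le\int_0^\infty\mathrm{vol}\{\phi_{1+v}>\rho t\}\,d\rho=\frac1t.$$
Hence $[V_{\rm rank}]\le2\pi e\,d\,\kappa_d$, and Propositions 3.1 and 3.2 apply. If $\theta_r=\theta_0$, keep only the $r$-th term of the maximum and use (3). ∎

### A.4 Proof of Theorem 4.2(b)

**Lemma A.1 (Deconvolution).** *If $B^2\ge d$, there are an even probability density $b$ and a smooth real vector field $\zeta$, bounded together with its derivatives, such that*
$$\int\|x\|^2b\le\frac{7d^2}{6B^2},\qquad\|\zeta\|_1\le e^{7B^2},\qquad(b+\operatorname{div}\zeta)*\phi=b.$$

*Proof.* Let $\psi(\xi)\propto(1-\|\xi\|^2/B^2)_+$ with $\int\psi^2=1$. Define the entire function
$$b(z)=\Big((2\pi)^{-d/2}\int\psi(\xi)e^{i\xi\cdot z}\,d\xi\Big)^2.$$
It is even and nonnegative on $\mathbb R^d$. Plancherel's theorem gives $\int b=1$ and
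$$\int\|x\|^2b=\int\|\nabla\psi\|^2=\frac{d(d+4)}{2B^2}\le\frac{7d^2}{6B^2},\qquad\int|b(x+iy)|\,dx\le e^{2B\|y\|}.$$

For $Z\sim\mathcal N(0,I_d)$, set $\zeta(x)=\int_0^1\mathbb E[\,iZ\,b(x+isZ)\,]\,ds$. The Cauchy–Schwarz inequality and the Gaussian concentration bound $\mathbb Ee^{t\|Z\|}\le e^{t\sqrt d+t^2/2}$ give
$$\|\zeta\|_1\le\mathbb E\,\|Z\|e^{2B\|Z\|}\le\sqrt d\,e^{2B\sqrt d+4B^2}\le e^{7B^2}.$$

The Fourier transform $\hat b$ is real, even and compactly supported, and $b(\cdot+iy)$ has transform $e^{-\xi\cdot y}\hat b(\xi)$. Therefore
$$\hat\zeta(\xi)=-i\xi\,\frac{e^{\|\xi\|^2/2}-1}{\|\xi\|^2}\,\hat b(\xi).$$
So $\zeta$ is real and smooth with bounded derivatives, and $b+\operatorname{div}\zeta$ has transform $e^{\|\xi\|^2/2}\,\hat b$. ∎

**Step 1: Construction.** For integers $j\ge14d$, consider the nonempty blocks $I_j=\{r\le K:e^{d(j-1)}<r\le e^{dj}\}$. Take $b_j,\zeta_j$ from Lemma A.1 with $B^2=j/14$, so that
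$$\int\|x\|^2b_j\le17d^2/j,\qquad\|\zeta_j\|_1\le e^{j/2}.$$
Let $E_j$ be the union of the balls of radius $7d/\sqrt j$ centered at $Y_r$, $r\in I_j$. For a universal $c_0\in(0,1]$ to be chosen, put
$$\epsilon_j=c_0\,j\,e^{-2j},\qquad W_j=\epsilon_j\mathbf 1_{E_j}*b_j,\qquad W=\sum_jW_j,\qquad F=\sum_j\epsilon_j\mathbf 1_{E_j}*\zeta_j.$$
The sums are finite, $W$ and $F$ lie in $L^1\cap L^\infty$, and $\operatorname{div}F$ is bounded. Moreover $(W+\operatorname{div}F)*\phi=W$. By (2),
$$\epsilon_j\,\mathrm{vol}(E_j)^{2/d}\le\epsilon_j\,e^{2j}\cdot\frac{2\pi e}d\cdot\frac{49d^2}j\le M:=840\,c_0\,d.\tag{4}$$

**Step 2: The budget.** Young's inequality and (4) give
$$\|F\|_d\le\sum_j\sqrt{M\epsilon_j}\;e^{j/2}\le\sqrt M\sum_{j\ge42}\sqrt j\,e^{-j/2}\le\sqrt M.$$
Thus the function $\|F\|^2$ has $L^{d/2}$ norm at most $M$.

To bound $[W]$, fix $t>0$. We have $0\le W_j\le\epsilon_j$ and $\epsilon_{j+1}\le\epsilon_j/4$, so the terms with $\epsilon_j\le t/2$ sum to at most $2t/3$. Each remaining term satisfies
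$$\|W_j\|_{d/3}\le\epsilon_j\,\mathrm{vol}(E_j)^{3/d}\le M^{3/2}\epsilon_j^{-1/2}.$$
Since $d/3\ge1$, the sum of these terms has $L^{d/3}$ norm at most $3M^{3/2}t^{-1/2}$. Markov's inequality at level $t/3$ gives $\mathrm{vol}\{W>t\}\le(9(M/t)^{3/2})^{d/3}$. Hence $[W]\le5M$.

Set $V=W+\|F\|^2/4$. By Proposition 3.2,
$$\alpha(V)\le\frac{5M}{2\pi e\,d\,\kappa_3}+\frac{M}{8\pi e\,(d-2)},$$
which is less than $1$ for a small universal $c_0$.

**Step 3: The gain.** Let $\delta'$ be the average of $\delta_V(X)$ and $X-F(X)/2$. By Proposition 3.1 and (1), its gain conditional on $Y$ is at least
$$\tfrac12\big(V+\operatorname{div}F-\|F\|^2/4\big)*\phi\,(\theta_0)=\tfrac12W(\theta_0)\ge0.$$
So $\delta'$ is safe.

Suppose that $\theta_r=\theta_0$ with $r\in I_j$. Then $\log K>dj/2$, so $vd\le2d^2/j$. For an independent $U\sim b_j$, we get $\mathbb E\|\theta_0-U-Y_r\|^2\le19d^2/j$. By Markov's inequality, $\theta_0-U\in E_j$ with probability at least $1/2$. Hence $\mathbb E\,W(\theta_0)\ge\epsilon_j/2$, and
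$$\gamma_r(\delta')\ge\frac{\epsilon_j}4\ge\frac{c_0}{4e^2}\,r^{-2/d}\,\frac{\log r}d.$$

Finally, average $\delta'$ with $\delta_{V_{\rm rank}}$. Since $v\le1$, part (a) supplies the term $d\,r^{-2/d}$ of $\Psi(r)$ at every rank. Ranks in no block have $d^{-1}\log r\le14d$, so this term suffices for them. ∎

### A.5 Proof of Theorem 4.2(c)

Take any $r$ sources. We show that one of them has guarantee at most $C\Psi(r)$. Put
$$\lambda=r^{2/d},\qquad B^2=8(3d+\log\lambda),\qquad P=\frac{d\lambda}{e^6B^2}.$$
Since $B^2/\lambda\le24\Psi(r)$, it suffices to bound that guarantee by a constant multiple of $B^2/\lambda$. If $P<1$, the trivial bound $\gamma_k\le d$ does so. Assume $P\ge1$.

**Step 1: A lattice prior.** By the Minkowski–Hlawka theorem, some lattice $\Lambda^*$ has minimum distance at least $B$ and covolume at most $\omega_dB^d$. Its dual $\Lambda=\{z:z\cdot\xi\in2\pi\mathbb Z\ \text{for all }\xi\in\Lambda^*\}$ has covolume $D\ge(2\pi)^d/(\omega_dB^d)$. Poisson summation gives
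$$\Theta_t(y):=D\sum_{z\in\Lambda}\phi_t(y-z)=\sum_{\xi\in\Lambda^*}e^{-t\|\xi\|^2/2}e^{i\xi\cdot y}.$$

By packing, at most $(2j+3)^d\le5^{dj}$ points of $\Lambda^*$ have norm below $(j+1)B$, for $j\ge1$. Using $1+x\le3e^{x^2/8}$, we obtain
$$\eta:=\sum_{\xi\ne0}(1+\|\xi\|)e^{-\|\xi\|^2/4}\le3\sum_{j\ge1}\big(5^de^{-B^2/8}\big)^j\le\frac1{20\lambda}.$$
Thus $|\Theta_t-1|\le\eta$ and $\|\nabla\Theta_t\|\le\eta$ for all $t\ge1/2$. Also $\Theta_t(0)\ge1$.

Let $\mu$ be the prior on $\Lambda$ with $\mu(z)=D\phi_P(z)/\Theta_P(0)$. With $\beta=P/(1+P)\ge1/2$, the marginal density of $X$ is
$$f(x)=\phi_{1+P}(x)\,\Theta_\beta(\beta x)/\Theta_P(0)\le\tfrac32\,\phi_{1+P}(x).$$
Its score differs from $-x/(1+P)$ by at most $2\eta$ in norm. So its Fisher information satisfies
$$J(f)=\int\frac{\|\nabla f\|^2}f\le\frac{3d}{1+P}+8\eta^2.\tag{5}$$

**Step 2: Half of the mass lies on at most $r$ points.** The bound on $f$ gives $\int\|z\|^2d\mu\le\frac32d(1+P)-d\le2dP$. So $\Lambda_0=\{z\in\Lambda:\|z\|^2\le4dP\}$ has mass at least $1/2$.

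Each point of $\Lambda_0$ has mass at least $\frac23D(2\pi P)^{-d/2}e^{-2d}$. By (2),
$$|\Lambda_0|\le\tfrac32\big(e^5PB^2/d\big)^{d/2}\le\lambda^{d/2}=r.$$

**Step 3: Conclusion.** Place the $r$ sources on $\Lambda_0$ so that every point is used, and fix the other sources arbitrarily. Then $\delta$ is a randomized estimator based on $X$, and its gain $g(\theta_0)$ is nonnegative.

Brown's identity states that the Bayes risk under $\mu$ is $d-J(f)$. Hence $\int g\,d\mu\le J(f)$, and some $z\in\Lambda_0$ has $g(z)\le2J(f)$. By (5), a source placed at $z$ has guarantee at most $6e^6B^2/\lambda+16\eta^2$. ∎

### A.6 Proof of Theorem 4.3

Take any $r$ sources, and fix the others. Draw their parameters $A=(a_1,\dots,a_r)$ independently from $\mathcal N(0,PI_d)$, where
$$P=(1-\epsilon)\big(r^{2(1-\epsilon)/d}-1\big).$$
Let $\theta_0$ be one of the $a_k$, chosen uniformly. The smallest of the $r$ guarantees is at most the average gain under this prior.

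Revealing $A$ can only help the estimator. Since $\theta_0\sim\mathcal N(0,PI_d)$, orthogonality of conditional expectations bounds the average gain by
$$\frac d{1+P}+Q,\qquad Q=\mathbb E\big\|\mathbb E[\theta_0\mid X,A]-\mathbb E[\theta_0\mid X]\big\|^2.$$
It remains to show that $Q\le8\epsilon^{-2}r^{-\epsilon^2/8}$.

**Step 1: Reduction to mutual information.** Split the noise as $X'=\theta_0+\sqrt{1-\epsilon}\,Z'$ and $X=X'+\sqrt\epsilon\,Z''$, with independent standard normal $Z',Z''$. Then
$$\mathbb E[X'\mid X,A]-\mathbb E[X'\mid X]=\epsilon\big(\mathbb E[\theta_0\mid X,A]-\mathbb E[\theta_0\mid X]\big).$$
Given $X$, the vector $X'$ is Gaussian with covariance at most $\epsilon I_d$. The relative entropy of any law with respect to such a Gaussian is at least the squared distance between the means divided by $2\epsilon$. Since $A\to X'\to X$ is a Markov chain,
$$\epsilon Q/2\le I(X';A\mid X)\le I(X';A).\tag{6}$$

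**Step 2: Soft covering.** Put $L(x,a)=\phi_{1-\epsilon}(x-a)/\phi_{P+1-\epsilon}(x)$. Then
$$I(X';A)=\mathbb E\log\Big(\frac1r\sum_kL(X',a_k)\Big).$$
Given the chosen index, $\theta_0$ and $X'$, each other term of the sum has mean $1$. Use Jensen's inequality, followed by $\log(1+y)\le y^t/t$ with $t=\epsilon/4$:
$$I(X';A)\le t^{-1}r^{-t}\,\mathbb E\,L(X',\theta_0)^t.$$

We have
$$\log L(X',\theta_0)=(1-\epsilon)\log r+\frac12\Big(\frac{\|X'\|^2}{P+1-\epsilon}-\|Z'\|^2\Big).$$
Factoring the difference of squares in each coordinate shows that the last term has the law of $\rho\sum_{i\le d}U_iU_i'$. Here the $U_i,U_i'$ are independent standard normals, and
$$\rho^2=1-r^{-2(1-\epsilon)/d}\le\min\{1,\,2d^{-1}\log r\}.$$
The moment generating function of this term at $t$ is $(1-t^2\rho^2)^{-d/2}\le e^{dt^2\rho^2}\le r^{2t^2}$. Therefore
$$I(X';A)\le t^{-1}r^{-t\epsilon+2t^2}=4\epsilon^{-1}r^{-\epsilon^2/8},$$
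and (6) gives the bound on $Q$.

For the asymptotic statement, use $\gamma_{(r)}\le d$ when $\log r\le\sqrt d$, and take $\epsilon=(\log r)^{-1/3}$ otherwise. Theorem 4.2(a) gives the matching lower bound. ∎

### A.7 Proof of Proposition 4.4

By (1), the gain is the expectation of
$$-2\Delta m/m+\|\nabla m\|^2/m^2.$$
This function is bounded by a constant depending only on $d$, because $\|\nabla m_0\|+|\Delta m_0|\le C_dm_0$.

Fix an integer $t\ge1$ and a spherical $t$-design $e_1,\dots,e_n$. This is a finite set of unit vectors that averages every polynomial of degree at most $t$ as the sphere does, and it exists by Seymour and Zaslavsky (1984). Let $n$ divide $K-1$, and put $D=K^{1/(2t+d)}$. Set $\theta_0=\theta_1=0$, and divide the other sources equally among the points $De_i$.

The function $H(y)=n^{-1}\sum_i\|y-e_i\|^{2-d}$ is harmonic in the unit ball. The design annihilates the terms of degrees $1,\dots,t$ in its Gegenbauer expansion. Hence, on $\|y\|\le1/2$, it is bounded below by a positive constant and satisfies $\|\nabla H(y)\|\le C\|y\|^t$. Here and below, $C$ depends only on $d$ and $t$.

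For large $K$ and $\|x\|\le D/2$,
$$m(x)=m_0(x)/K+c_d\,(1-1/K)\,D^{2-d}H(x/D).$$
On this ball, therefore,
$$\frac{|\Delta m|}m\le C\,\frac{D^{d-2}}K,\qquad\frac{\|\nabla m\|}m\le C\Big(\frac{D^{d-2}}K+\frac{\|x\|^t}{D^{t+1}}\Big).$$
We have $D^{d-2}/K=D^{-2t-2}$, and $\mathbb P(\|X\|>D/2)$ decays faster than any power of $D$. So the gain is at most $CK^{-(2t+2)/(2t+d)}$. Choosing $t$ large completes the proof. ∎
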